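\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\cnd}{\triangleright}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\lo}[1]{\mathsf{#1}}

\begin{document}
\title{A Short Proof of Uniform Lyndon Interpolation for Basic Non-normal Modal and Conditional Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbar Tabatabai, Iemhoff and Jalali proved uniform Lyndon interpolation for the modal logics $\lo{E}$, $\lo{M}$, $\lo{EN}$, $\lo{MN}$, $\lo{MC}$, $\lo{K}$ and the conditional logics $\lo{CE}$, $\lo{CM}$, $\lo{CEN}$, $\lo{CMN}$, $\lo{CMC}$, $\lo{CK}$, $\lo{CKID}$. We give one short proof for all thirteen logics, directly from their Hilbert systems. It uses neither sequent calculi nor Kripke or neighborhood models. A single Boolean valuation identifies the inconsistent sets of literals, and a single induction produces Lyndon interpolants whose modal depth is at most that of either side of the implication. Uniformity follows because there are only finitely many such candidates up to equivalence. The uniform interpolants are computable. The method also gives short proofs that $\lo{CKCEM}$ and $\lo{CKCEMID}$ have uniform but not Lyndon interpolation, and that $\lo{EC}$, $\lo{ECN}$, $\lo{CEC}$ and $\lo{CECN}$ lack Craig interpolation.

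\medskip
\noindent\textbf{keywords.} uniform Lyndon interpolation, non-normal modal logics, conditional logics, modal depth.
\end{abstract}

\section{Introduction}
A logic has uniform interpolation (UIP) when one interpolant serves for all consequences of a formula in a given vocabulary. Pitts established this property for intuitionistic logic by a recursion on proof search \cite{Pitts}, and Ghilardi \cite{Ghilardi} and Visser \cite{Visser} established it for $\lo{K}$. Kurahashi \cite{Kurahashi} introduced uniform Lyndon interpolation (ULIP), in which the vocabulary also records the polarity of each atom, and proved it for $\lo{K}$ and other normal logics. Several approaches to interpolation for $\lo{K}$ are compared in \cite{Six}.

Non-normal modal logics retain the replacement of equivalents under $\Box$, but may omit monotonicity, closure under conjunction or necessitation. Conditional logics offer the same choices for a binary connective $\alpha\cnd\beta$, viewed as a box indexed by $\alpha$ \cite{Chellas}. In this setting, UIP was obtained for $\lo{M}$ by Santocanale and Venema \cite{SV} and studied coalgebraically in \cite{Pattinson,SSP}. Orlandelli \cite{Orlandelli} derived Craig interpolation for a range of non-normal logics from cut-free calculi. More recently, Dvorkin \cite{Dvorkin} proved Lyndon interpolation for a family of monotone logics by means of bisimulation products.

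Our subject is the theorem of Akbar Tabatabai, Iemhoff and Jalali \cite[Theorem 4.7]{AIJ} that the thirteen logics listed in the abstract have ULIP; see also the survey \cite{GJK}. Theirs is the only proof of the full theorem known to us. It requires a cut-free calculus for each logic, five of which had to be developed for the purpose. It then defines interpolants of sequents by a Pitts-style recursion, whose modal step is constructed and verified separately for seven groups of logics.

We avoid this recursion by proving \emph{ordinary} Lyndon interpolation with a bound on modal depth. If every consequence of $\phi$ has an interpolant no deeper than $\phi$, then finitely many interpolants suffice for all of them, and their conjunction is uniform. The ordinary problem is easier for two reasons. Both sides of the implication are available, so there is no need to anticipate all possible consequences. The problem is also symmetric, so only one modal case has to be treated. Cut elimination is replaced by a lemma whose proof is the definition of one valuation. The whole argument consists of Lemma~\ref{clash}, Theorem~\ref{bounded} and the few lines that deduce Theorem~\ref{main}. It assumes only classical propositional logic, and it covers $\lo{CE}$, $\lo{CEN}$ and $\lo{CM}$ extended by the identity axiom as well. The interpolants remain computable, although our algorithm is an exhaustive search and we make no claim about its efficiency.

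The ingredients have precedents. Taking the conjunction of all consequences of bounded depth is familiar from \cite{Visser} and appears with polarities in \cite[Theorem 4.2]{Kurahashi}; compare also Proposition 2.13 there. Analysing non-normal logics through valuations of modal subformulas goes back at least to Vardi \cite{Vardi}. The condition in Lemma~\ref{clash} packages the sequent rules of \cite{Orlandelli,PS,AIJ}, and we split it between two formulas in the manner of Maehara \cite{Maehara}. The reduction of UIP to one layer of modalities is the theme of \cite{SSP}. From \cite{AIJ} we take the observation that interpolating between two equivalent antecedents gives a formula equivalent to both, the translations between the two languages, and the counterexamples of Section~\ref{negative}. What we contribute is the combination of these ideas into one elementary argument for all the logics.

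Section~\ref{prelim} fixes the definitions and Section~\ref{literals} describes the inconsistent sets of literals. The main theorem is proved in Subsection~\ref{ulip}. Subsection~\ref{uip} and Section~\ref{negative}, on which it does not depend, recover the remaining interpolation results of \cite{AIJ}.

\section{Preliminaries}\label{prelim}
Formulas are built from atoms and $\bot$ by $\wedge,\vee,\to$ and either $\Box$ (the modal language) or $\cnd$ (the conditional language). We write $\neg\phi$ for $\phi\to\bot$ and $\top$ for $\neg\bot$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

The sets $V^+(\phi)$ and $V^-(\phi)$ consist of the atoms with a positive, respectively negative, occurrence in $\phi$. As in \cite{AIJ}, polarity is reversed in the left argument of $\to$ and of $\cnd$, and is preserved in all other argument places. We put $V(\phi)=V^+(\phi)\cup V^-(\phi)$. The \emph{depth} $d(\phi)$ is the maximal nesting of $\Box$ or $\cnd$ in $\phi$; in particular, $d(\alpha\cnd\beta)=1+\max(d(\alpha),d(\beta))$. Write
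\[
\theta\preceq\phi \quad\text{if}\quad V^+(\theta)\subseteq V^+(\phi),\quad V^-(\theta)\subseteq V^-(\phi)\quad\text{and}\quad d(\theta)\le d(\phi).
\]
This is a preorder that is preserved by every connective, and $\theta\preceq\phi$ iff $\neg\theta\preceq\neg\phi$. The formulas $\theta\preceq\phi$ include $\top$ and $\bot$ and are closed under $\wedge$ and $\vee$.

\begin{definition}
A logic $L$ has the \emph{Lyndon interpolation property} (LIP) if, whenever $L\vdash\phi\to\psi$, there is a $\theta$ with $L\vdash\phi\to\theta$, $L\vdash\theta\to\psi$ and $V^\dagger(\theta)\subseteq V^\dagger(\phi)\cap V^\dagger(\psi)$ for both $\dagger\in\{+,-\}$. The \emph{Craig interpolation property} (CIP) is the same with $V$ in place of $V^\dagger$.
\end{definition}

\begin{definition}\label{defulip}
Call $\psi$ \emph{$p^\circ$-free} if $p\notin V^\circ(\psi)$. A logic $L$ has \emph{ULIP} if for every $\phi$, atom $p$ and $\circ\in\{+,-\}$ there are $p^\circ$-free formulas $\exists^\circ p\,\phi$ and $\forall^\circ p\,\phi$, whose positive and negative atoms lie in $V^+(\phi)$ and $V^-(\phi)$ respectively, such that:
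\begin{description}
\item[$(i)$] $L\vdash\phi\to\exists^\circ p\,\phi$ and $L\vdash\forall^\circ p\,\phi\to\phi$;
\item[$(ii)$] for every $p^\circ$-free $\psi$, if $L\vdash\phi\to\psi$ then $L\vdash\exists^\circ p\,\phi\to\psi$, and if $L\vdash\psi\to\phi$ then $L\vdash\psi\to\forall^\circ p\,\phi$.
\end{description}
\emph{UIP} is the same property with polarities ignored.
\end{definition}

ULIP implies LIP: given $L\vdash\phi\to\psi$, apply $\exists^\circ p$ to $\phi$ successively for all $\circ$ and all $p\in V^\circ(\phi)\setminus V^\circ(\psi)$. In the same way, UIP implies CIP.

\subsection{The logics}
Every logic below is the least set that contains all instances of classical tautologies and of some chosen axiom schemes, and is closed under modus ponens and the appropriate one of the rules
\[
\frac{\beta\leftrightarrow\beta'}{\Box\beta\leftrightarrow\Box\beta'}\ (E)
\qquad\qquad
\frac{\alpha\leftrightarrow\alpha'\qquad\beta\leftrightarrow\beta'}{(\alpha\cnd\beta)\to(\alpha'\cnd\beta')}\ (CE).
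\]
Such a set is closed under substitution. The conditional schemes are:
\[
\begin{array}{ll}
(CM) & (\alpha\cnd(\beta\wedge\beta'))\to(\alpha\cnd\beta)\wedge(\alpha\cnd\beta')\\[2pt]
(CC) & (\alpha\cnd\beta)\wedge(\alpha\cnd\beta')\to(\alpha\cnd(\beta\wedge\beta'))\\[2pt]
(CN) & \alpha\cnd\top\\[2pt]
(ID) & \alpha\cnd\alpha\\[2pt]
(CEM) & (\alpha\cnd\beta)\vee(\alpha\cnd\neg\beta).
\end{array}
\]
The modal schemes $(M)$, $(C)$, $(N)$ arise from the first three by writing $\Box$ for ``$\alpha\,\cnd$''. We say that a logic \emph{has} a scheme if that scheme is among the chosen ones.

With no schemes we get $\lo{E}$ and $\lo{CE}$. The logics $\lo{M}$, $\lo{MC}$, $\lo{EC}$ have $(M)$, both $(M)$ and $(C)$, and $(C)$, respectively. Their conditional counterparts are $\lo{CM}$, $\lo{CMC}$, $\lo{CEC}$. A suffix $\lo{N}$ adds $(N)$ or $(CN)$, and the suffixes $\lo{ID}$ and $\lo{CEM}$ add the schemes of those names. Finally, $\lo{K}=\lo{MCN}$ and $\lo{CK}=\lo{CMCN}$.

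\begin{definition}
A conditional logic is \emph{basic} if its schemes are among $(CM)$, $(CC)$, $(CN)$, $(ID)$, and it has $(CM)$ whenever it has $(CC)$. The \emph{basic} modal logics are $\lo{E}$, $\lo{M}$, $\lo{EN}$, $\lo{MN}$, $\lo{MC}$ and $\lo{K}$.
\end{definition}

When $L$ is fixed, $\vdash\phi$ means $L\vdash\phi$, and $\alpha\equiv\beta$ means $\vdash\alpha\leftrightarrow\beta$. For a finite set $\Ga$, we write $\Ga\vdash\phi$ for $\vdash\bigwedge\Ga\to\phi$, and call $\Ga$ \emph{inconsistent} if $\Ga\vdash\bot$.

\subsection{Valuations}
Let $L$ be one of the conditional logics. A \emph{literal} is an atom, a conditional $\alpha\cnd\beta$, or the negation of one of these. A \emph{valuation} assigns truth values to atoms and conditionals, and is extended to all formulas by the truth tables. It is an \emph{$L$-valuation} if
\begin{description}
\item[$(a)$] it gives $\alpha\cnd\beta$ and $\alpha'\cnd\beta'$ the same value whenever $\alpha\equiv\alpha'$ and $\beta\equiv\beta'$;
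\item[$(b)$] it makes all instances of the schemes of $L$ true.
\end{description}
An $L$-valuation makes every theorem of $L$ true. This follows by induction on derivations, where $(a)$ handles $(CE)$ because the premises of that rule are theorems of $L$. Hence a finite set that is true under an $L$-valuation is consistent.

\section{Inconsistent Sets of Literals}\label{literals}
Fix a basic conditional logic $L$. Let $\beta\sqsubseteq\beta'$ mean $\vdash\beta\to\beta'$ if $L$ has $(CM)$, and $\beta\equiv\beta'$ otherwise. In both cases
\begin{equation}\label{mono}
\beta\sqsubseteq\beta'\quad\text{implies}\quad\vdash(\alpha\cnd\beta)\to(\alpha\cnd\beta').
\end{equation}
In the first case, use $\beta\equiv\beta\wedge\beta'$, $(CE)$ and $(CM)$. In the second, use $(CE)$.

\begin{definition}\label{yield}
Let $\Ga$ be a finite set of literals. The set $B_\Ga(\alpha)$ consists of
\begin{itemize}
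\item every $\beta$ such that $\alpha'\cnd\beta\in\Ga$ for some $\alpha'\equiv\alpha$,
\item the formula $\top$ if $L$ has $(CN)$, and the formula $\alpha$ if $L$ has $(ID)$.
\end{itemize}
We say that $\Ga$ \emph{yields} $\alpha\cnd\beta$ if
\[
\beta_1\wedge\dots\wedge\beta_n\sqsubseteq\beta\quad\text{for some }\beta_1,\dots,\beta_n\in B_\Ga(\alpha),
\]
where $n\geq1$, and $n=1$ unless $L$ has $(CC)$. A \emph{clash} in $\Ga$ is a literal $\neg p\in\Ga$ such that $p\in\Ga$, or a literal $\neg(\alpha\cnd\beta)\in\Ga$ such that $\Ga$ yields $\alpha\cnd\beta$.
\end{definition}

\begin{lemma}\label{clash}
Let $\Ga$ be a finite set of literals.
\begin{description}
\item[$(i)$] If $\Ga$ yields $\alpha\cnd\beta$, then $\Ga\vdash\alpha\cnd\beta$. Thus a set with a clash is inconsistent.
\item[$(ii)$] If $\Ga$ is inconsistent, then it has a clash.
\end{description}
\end{lemma}
\begin{proof}
For $(i)$, we have $\Ga\vdash\alpha\cnd\beta_i$ for each $i$, by $(CE)$, $(CN)$ or $(ID)$. Apply $(CC)$ if $n>1$, and then \eqref{mono}.

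For $(ii)$, suppose that $\Ga$ has no clash. Make an atom true iff it belongs to $\Ga$, and a conditional true iff $\Ga$ yields it. The unnegated members of $\Ga$ are then true, and so are the negated ones, as there is no clash. It remains to see that this is an $L$-valuation. Condition $(a)$ holds because, for $\alpha\equiv\alpha'$, the sets $B_\Ga(\alpha)$ and $B_\Ga(\alpha')$ have the same members up to equivalence. If $L$ has $(CM)$, that scheme is true because $\sqsubseteq$ is provable implication. If $L$ has $(CC)$, that scheme is true because the lists witnessing $\alpha\cnd\beta$ and $\alpha\cnd\beta'$ can be concatenated. If $L$ has $(CN)$ or $(ID)$, that scheme is true because $\top$, respectively $\alpha$, belongs to $B_\Ga(\alpha)$.
\end{proof}

\section{From Bounded to Uniform Interpolation}
Call $\theta$ a \emph{bounded interpolant} of $\phi\to\psi$ if
\[
\vdash\phi\to\theta,\qquad\vdash\theta\to\psi,\qquad\theta\preceq\phi,\qquad\theta\preceq\psi .
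\]

\begin{theorem}\label{bounded}
In a basic modal or conditional logic, every provable implication has a bounded interpolant.
\end{theorem}
\begin{proof}
Let $L$ first be a basic conditional logic, and let $\vdash\phi\to\psi$. We use induction on $m=d(\phi\to\psi)$.

\medskip\noindent\emph{Step 1: reduction to literals.}
Say that $\theta$ \emph{separates} a finite set of literals $\Ga$ from another one $\De$ if
\[
\Ga\vdash\theta,\qquad\De\vdash\neg\theta,\qquad\theta\preceq\bigwedge\Ga,\qquad\neg\theta\preceq\bigwedge\De .
\]
Pushing negations inwards and distributing gives disjunctive normal forms $\phi\equiv\bigvee_i\bigwedge\Ga_i$ and $\neg\psi\equiv\bigvee_j\bigwedge\De_j$, where $\Ga_i$ and $\De_j$ are sets of literals with $\bigwedge\Ga_i\preceq\phi$ and $\bigwedge\De_j\preceq\neg\psi$. Every $\Ga_i\cup\De_j$ is inconsistent. If $\theta_{ij}$ separates $\Ga_i$ from $\De_j$, then $\bigvee_i\bigwedge_j\theta_{ij}$ is a bounded interpolant of $\phi\to\psi$. So it suffices to separate two sets $\Ga,\De$ of literals of depth at most $m$ whose union is inconsistent.

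\medskip\noindent\emph{Step 2: splitting a clash.}
By Lemma~\ref{clash}$(ii)$, $\Ga\cup\De$ has a clash. If $\theta$ separates $\De$ from $\Ga$, then $\neg\theta$ separates $\Ga$ from $\De$, so we may assume that the clash belongs to $\De$. If it is already a clash in $\De$, take $\theta=\top$. If not, and it is $\neg p$, then $p\in\Ga$ and we take $\theta=p$.

In the remaining case, $\neg(\alpha\cnd\beta)\in\De$ and $\Ga\cup\De$ yields $\alpha\cnd\beta$ through a list $\beta_1,\dots,\beta_n$ that does not lie entirely in $B_\De(\alpha)$. Order the list so that the members outside $B_\De(\alpha)$ are $\beta_1,\dots,\beta_k$, with $k\ge1$. For each $i\le k$ there is an $\alpha_i\equiv\alpha$ with $\alpha_i\cnd\beta_i\in\Ga$. Put
\[
\pi=\beta_1\wedge\dots\wedge\beta_k,\qquad\rho=\beta_{k+1}\wedge\dots\wedge\beta_n .
\]
The implications
\[
\alpha\to\alpha_1\qquad\text{and}\qquad\pi\to(\rho\to\beta)
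\]
are provable and have depth less than $m$. Let $\gamma$ and $\delta$ be their respective bounded interpolants. We claim that $\theta=\gamma\cnd\delta$ separates $\Ga$ from $\De$.

Since $\alpha\equiv\alpha_1$, we have $\gamma\equiv\alpha$. Moreover,
\[
\pi\sqsubseteq\delta\qquad\text{and}\qquad\delta\wedge\rho\sqsubseteq\beta .
\]
If $L$ has $(CM)$, this is the choice of $\delta$. Otherwise $L$ does not have $(CC)$ either, so $n=k=1$, $\rho=\top$ and $\pi\equiv\beta$, which forces $\pi\equiv\delta\equiv\beta$. Thus $\Ga$ yields $\theta$ through $\beta_1,\dots,\beta_k$, and $\De\cup\{\theta\}$ yields $\alpha\cnd\beta$ through $\delta,\beta_{k+1},\dots,\beta_n$. Both lists are permitted, as neither is longer than $n$. By Lemma~\ref{clash}$(i)$, $\Ga\vdash\theta$ and $\De\vdash\neg\theta$.

Finally,
\[
\theta\preceq\alpha_1\cnd\pi\preceq\bigwedge\Ga
\qquad\text{and}\qquad
\neg\theta\preceq\neg(\alpha\cnd(\rho\to\beta))\preceq\bigwedge\De .
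\]
For the last inequality, note that
\[
V^\dagger\bigl(\neg(\alpha\cnd(\rho\to\beta))\bigr)=V^\dagger\bigl(\neg(\alpha\cnd\beta)\bigr)\cup V^\dagger(\rho).
\]
Each $\beta_i$ with $i>k$ is $\top$, or $\alpha$, or the consequent of a conditional in $\De$. The last two occur positively in $\bigwedge\De$, inside a conditional. So $V^\dagger(\rho)\subseteq V^\dagger(\bigwedge\De)$ and $d(\rho)<d(\bigwedge\De)$, as required. This completes the induction.

\medskip\noindent\emph{Step 3: modal logics.}
Let $L$ be a basic modal logic and $L'$ the conditional logic with the corresponding schemes. Let the translations $t$ and $s$ fix atoms and $\bot$, commute with the Boolean connectives, and satisfy
\[
(\Box\beta)^t=\top\cnd\beta^t,\qquad(\alpha\cnd\beta)^s=\Box\beta^s .
\]
They send axioms to axioms and rules to derivable rules. Hence $t$ maps $L$ into $L'$, and $s$ maps $L'$ into $L$. Also $(\phi^t)^s=\phi$, $\phi^t\preceq\phi$ and $\chi^s\preceq\chi$. So if $L\vdash\phi\to\psi$ and $\theta$ is a bounded interpolant of $\phi^t\to\psi^t$ in $L'$, then $\theta^s$ is a bounded interpolant of $\phi\to\psi$ in $L$.
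\end{proof}

\subsection{Uniform Lyndon Interpolation}\label{ulip}

\begin{theorem}\label{main}
Every basic modal or conditional logic has ULIP, UIP and LIP, and the uniform interpolants of $\phi$ can be chosen of depth at most $d(\phi)$. In particular, this holds for $\lo{E}$, $\lo{M}$, $\lo{EN}$, $\lo{MN}$, $\lo{MC}$, $\lo{K}$, $\lo{CE}$, $\lo{CM}$, $\lo{CEN}$, $\lo{CMN}$, $\lo{CMC}$, $\lo{CK}$ and $\lo{CKID}$.
\end{theorem}
\begin{proof}
LIP is contained in Theorem~\ref{bounded}. Over a finite set of atoms there are only finitely many formulas of depth at most $n$, up to equivalence. Indeed, each is a Boolean combination of atoms and of boxes or conditionals with arguments of smaller depth, so the claim follows by induction on $n$, using $(E)$ or $(CE)$.

Let $P=(P^+,P^-)$ be a pair of finite sets of atoms. Call $\psi$ \emph{$P$-free} if $V^\dagger(\psi)\cap P^\dagger=\varnothing$ for both signs $\dagger$. The set
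\[
\Theta=\{\theta:\ \theta\preceq\phi,\ \ \theta\text{ is $P$-free},\ \ \vdash\phi\to\theta\}
\]
is finite up to equivalence. Choose a member of $\Theta$ from each of its equivalence classes, and let $\exists P\,\phi$ be the conjunction of the chosen formulas. Then $\exists P\,\phi\in\Theta$. If $\psi$ is $P$-free and $\vdash\phi\to\psi$, then a bounded interpolant $\theta$ of this implication belongs to $\Theta$. Hence $\vdash\exists P\,\phi\to\theta$, and so $\vdash\exists P\,\phi\to\psi$.

By contraposition, $\forall P\,\phi=\neg\exists(P^-,P^+)\,\neg\phi$ has the dual properties. Taking $P=(\{p\},\varnothing)$ and $P=(\varnothing,\{p\})$ gives ULIP, and taking $P=(\{p\},\{p\})$ gives UIP.
\end{proof}

\begin{corollary}
In a basic modal or conditional logic, $\exists P\,\phi$ and $\forall P\,\phi$ can be computed from $\phi$ and $P$.
\end{corollary}
\begin{proof}
A basic conditional logic is decidable by recursion on depth. By Lemma~\ref{clash}, $\chi$ is provable iff every disjunct of a disjunctive normal form of $\neg\chi$ has a clash. Testing this takes finitely many provability tests of smaller depth, since lists without repetitions suffice in Definition~\ref{yield}.

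For finite sets of atoms $X,Y$, let $F_n(X,Y)$ be the finite set of repetition-free disjunctive normal forms over the following literals: $p$ for $p\in X$; $\neg p$ for $p\in Y$; and, if $n>0$, both $\alpha\cnd\beta$ and $\neg(\beta\cnd\alpha)$ for $\alpha\in F_{n-1}(Y,X)$ and $\beta\in F_{n-1}(X,Y)$. By induction on $n$, its members satisfy $V^+\subseteq X$, $V^-\subseteq Y$ and $d\le n$, and every formula satisfying these conditions is equivalent to one of them. So we may take
\[
\exists P\,\phi=\bigwedge\bigl\{\theta\in F_{d(\phi)}\bigl(V^+(\phi)\setminus P^+,\,V^-(\phi)\setminus P^-\bigr):\ \vdash\phi\to\theta\bigr\}.
\]
For a modal logic, use the literals $\Box\beta$ and $\neg\Box\alpha$ instead, and decide provability through the translation $t$.
\end{proof}

\subsection{Conditional Excluded Middle}\label{uip}
In this subsection $L$ is $\lo{CKCEM}$ or $\lo{CKCEMID}$. Definition~\ref{yield} and Lemma~\ref{clash}$(i)$ apply to $L$ unchanged. Call a set of literals \emph{saturated} if it contains $\alpha\cnd\neg\beta$ whenever it contains $\neg(\alpha\cnd\beta)$.

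\begin{lemma}\label{cem}
Every inconsistent saturated finite set of literals $\Ga$ has a clash.
\end{lemma}
\begin{proof}
Suppose that $\Ga$ has no clash. Let $T(\alpha)$ be a maximal consistent extension of $B_\Ga(\alpha)$ if $B_\Ga(\alpha)$ is consistent, and the set of all formulas otherwise. Make the same choice for equivalent $\alpha$; this is possible because their sets $B_\Ga(\alpha)$ agree up to equivalence. Make $p$ true iff $p\in\Ga$, and $\alpha\cnd\beta$ true iff $\beta\in T(\alpha)$.

Each $T(\alpha)$ includes $B_\Ga(\alpha)$, is closed under conjunction and provable implication, and contains $\beta$ or $\neg\beta$ for every $\beta$. So this is an $L$-valuation. It satisfies the unnegated members of $\Ga$ and the negated atoms in $\Ga$. If $\neg(\alpha\cnd\beta)\in\Ga$, then $B_\Ga(\alpha)$ is consistent, since otherwise $\Ga$ would yield $\alpha\cnd\beta$. By saturation it contains $\neg\beta$, so $\beta\notin T(\alpha)$. Thus $\Ga$ is true under this valuation, and hence consistent.
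\end{proof}

\begin{theorem}
The logics $\lo{CKCEM}$ and $\lo{CKCEMID}$ have UIP, and hence CIP.
\end{theorem}
\begin{proof}
Read $\theta\preceq\phi$ as ``$V(\theta)\subseteq V(\phi)$ and $d(\theta)\le d(\phi)$''. In Step~1 of the proof of Theorem~\ref{bounded}, saturate the sets $\Ga_i$ and $\De_j$. By $(CEM)$ this gives equivalent sets, and it changes neither their atoms nor their depth. A union of saturated sets is saturated, so Step~2 goes through with Lemma~\ref{cem} in place of Lemma~\ref{clash}$(ii)$. Now repeat the proof of Theorem~\ref{main} with $P=(\{p\},\{p\})$.
\end{proof}

\section{Negative Results}\label{negative}
Valuations also give quick verifications of the counterexamples found in \cite{AIJ}. Let $p,q,r$ be distinct atoms. For each of our conditional logics $L$, any valuation that makes all conditionals true is an $L$-valuation. Consequently, a theorem of $L$ without conditionals is a tautology.

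\begin{theorem}
The logics $\lo{EC}$, $\lo{ECN}$, $\lo{CEC}$ and $\lo{CECN}$ lack CIP, and therefore also LIP, UIP and ULIP.
\end{theorem}
\begin{proof}
Put $\sigma=\neg q\wedge r$ and $\tau=p\wedge q$, and let $\phi=\Box\sigma$ and $\psi=\Box\tau\to\Box\bot$. Since $\sigma\wedge\tau$ is contradictory, $\phi\to\psi$ is provable in $\lo{EC}$. The translation $t$ preserves atoms and maps $\lo{EC}$ into $\lo{CEC}$ and $\lo{ECN}$ into $\lo{CECN}$. It therefore suffices to show that $\phi^t\to\psi^t$ has no Craig interpolant in $L\in\{\lo{CEC},\lo{CECN}\}$.

For $\chi\in\{\sigma,\tau\}$, let $v_\chi$ make all atoms false, and make $\alpha\cnd\beta$ true iff $\beta\equiv\chi$, or $L$ has $(CN)$ and $\beta\equiv\top$. These are $L$-valuations. The formula $\phi^t$ is true under $v_\sigma$, and $\psi^t$ is false under $v_\tau$.

No $\beta$ with $V(\beta)\subseteq\{q\}$ is equivalent to either $\chi$. Otherwise, substituting $\bot$ for $p$ and $r$ would give $\beta\equiv\bot$, and so $\chi\equiv\bot$. Hence $v_\sigma$ and $v_\tau$ agree on all formulas $\theta$ with $V(\theta)\subseteq\{q\}$. But an interpolant would be such a formula, true under $v_\sigma$ and false under $v_\tau$.
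\end{proof}

\begin{theorem}
The logics $\lo{CKCEM}$ and $\lo{CKCEMID}$ lack LIP, and therefore also ULIP.
\end{theorem}
\begin{proof}
By $(CEM)$, we have $\vdash\neg(q\cnd r)\to(q\cnd\neg r)$. The atom $q$ is only positive on the left and only negative on the right, so a Lyndon interpolant $\theta$ would not contain $q$. Substituting $p$ for $q$ in $\vdash\neg(q\cnd r)\to\theta$ would then give $\vdash\neg(p\cnd r)\to(q\cnd\neg r)$. This would make the saturated set
\[
\Ga=\{\neg(p\cnd r),\ \ p\cnd\neg r,\ \ \neg(q\cnd\neg r),\ \ q\cnd\neg\neg r\}
\]
inconsistent. However, $B_\Ga(p)\subseteq\{\neg r,\top,p\}$ does not imply $r$, and $B_\Ga(q)\subseteq\{\neg\neg r,\top,q\}$ does not imply $\neg r$. So $\Ga$ has no clash, contradicting Lemma~\ref{cem}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AIJ} A.~Akbar Tabatabai, R.~Iemhoff and R.~Jalali. Uniform Lyndon interpolation for basic non-normal modal and conditional logics. arXiv:2208.05202, 2022.
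\bibitem{Six} N.~Bezhanishvili, B.~ten Cate and R.~Iemhoff. Six proofs of interpolation for the modal logic K. arXiv:2510.16398, 2025.
\bibitem{Chellas} B.~F.~Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.
\bibitem{Dvorkin} L.~Dvorkin. Monotonicity versus positivity in modal logics. arXiv:2602.02837, 2026.
\bibitem{Ghilardi} S.~Ghilardi. An algebraic theory of normal forms. \emph{Annals of Pure and Applied Logic} 71, 1995.
\bibitem{GJK} I.~van der Giessen, R.~Jalali and R.~Kuznets. Interpolation in proof theory. arXiv:2602.16318, 2026.
\bibitem{Kurahashi} T.~Kurahashi. Uniform Lyndon interpolation property in propositional modal logics. \emph{Archive for Mathematical Logic} 59, 2020. Numbering as in arXiv:1809.00943.
\bibitem{Maehara} S.~Maehara. On the interpolation theorem of Craig. \emph{S\=ugaku} 12, 1960.
\bibitem{Orlandelli} E.~Orlandelli. Sequent calculi and interpolation for non-normal modal and deontic logics. \emph{Logic and Logical Philosophy} 30, 2021.
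\bibitem{Pattinson} D.~Pattinson. The logic of exact covers: completeness and uniform interpolation. In \emph{LICS 2013}.
\bibitem{PS} D.~Pattinson and L.~Schr\"oder. Generic modal cut elimination applied to conditional logics. \emph{Logical Methods in Computer Science} 7(1:4), 2011.
\bibitem{Pitts} A.~M.~Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{Journal of Symbolic Logic} 57, 1992.
\bibitem{SV} L.~Santocanale and Y.~Venema. Uniform interpolation for monotone modal logic. In \emph{Advances in Modal Logic} 8, 2010.
\bibitem{SSP} F.~Seifan, L.~Schr\"oder and D.~Pattinson. Uniform interpolation in coalgebraic modal logic. In \emph{CALCO 2017}, 21:1--21:16.
\bibitem{Vardi} M.~Y.~Vardi. On the complexity of epistemic reasoning. In \emph{LICS 1989}, 243--252.
\bibitem{Visser} A.~Visser. Uniform interpolation and layered bisimulation. In \emph{G\"odel '96}, Lecture Notes in Logic 6, 1996.
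\end{thebibliography}

\end{document}
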